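# Nearly linear expected path length for the linear support vector machine and principal quantile regression with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The support vector machine (SVM) and principal quantile regression (PQR) can be fitted for all values of a tuning parameter by following a piecewise linear path. Experiments have long suggested that such paths have a number of pieces proportional to the sample size $n$, although the SVM path is exponentially long in the worst case. We confirm the experimental finding, up to a logarithm, for noisy predictors. Let the labels be arbitrary, and let the predictors be arbitrary points of a ball of radius $r$, perturbed by independent $N(0,\sigma^2I_p)$ errors. Then the entire cost path of the linear SVM with intercept has $O\{n(1+r/\sigma)\log(n+r/\sigma)\}$ breakpoints in expectation, uniformly in the dimension $p$. A second bound, which may grow with $p$, requires only a continuously differentiable joint density of the predictors and two moment conditions. For PQR with cost $\lambda$, any fixed design or kernel, and independent responses whose hazard and reversed hazard rates are at most $H$, the quantile path has at most $2n+n\lambda H/4$ events in expectation. This order is attained when $\lambda H\le n$.

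**MSC 2020 subject classifications:** 62H30, 62G08, 90C31, 68Q87.

**Keywords and phrases:** Principal quantile regression, smoothed analysis, solution path, sufficient dimension reduction, support vector machine.

## 1. Introduction

### 1.1. Background on principal machines and solution paths

The principal support vector machine [PSVM, 9] estimates directions in the central subspace by fitting linear SVMs to a dichotomized response. Wang, Shin and Wu [20] replaced the hinge loss by the check loss to gain sensitivity to heteroscedasticity, and called the result principal quantile regression. The main advantage of both methods over local smoothing is computational. Both must nevertheless be fitted many times, over a range of costs and of cutoffs or quantile levels. For PQR, [20] follows the piecewise linear path in the quantile level [18] and argues that the whole path costs as much as one fit.

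Any such argument needs the path to have few pieces. Hastie, Rosset, Tibshirani and Zhu [7], who introduced the SVM path algorithm, observed that it takes a small multiple of $n$ steps. Li, Liu and Zhu [10] observed the same for kernel quantile regression, and the lack of a proof there is noted in [16]. On the other hand, Gärtner, Jaggi and Maria [6] constructed data for which the SVM path is exponentially long.

Smoothed analysis [17] addresses this kind of gap by adding noise to an arbitrary input. It is well developed for the simplex method [1, 8]. The lasso path is also exponential in the worst case [12], and Li and Singer [11] gave a polynomial smoothed bound for it. They suggested the SVM path as a further target. Sharma [15] recently bounded the expected length of the lasso path by $O(np^{5/2}\sigma^{-2})$ up to a logarithm, for a normalized design with noise variance $\sigma^2/n$. For unpenalized quantile regression with fixed $p$, Portnoy [13] proved the bound $O_P(n\log n)$. We know of no smoothed or average-case bound for the exact SVM path that is polynomial in both $n$ and $p$.

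### 1.2. Motivation

Our main result, Theorem 2, gives such a bound. Under isotropic Gaussian noise it is nearly linear in $n$ and does not involve $p$. It covers all costs, an unpenalized intercept, unbalanced classes, and both separable and overlapping data.

The difficulty is best seen by comparing the two losses. A breakpoint occurs when an observation reaches or leaves the kink of the loss. In quantile regression, a response can be moved without changing the fit as long as its residual keeps its sign, so a continuous response is unlikely to lie near the kink. The labels of an SVM cannot be moved in this way. Moving a predictor that violates the margin changes the whole solution.

We resolve this by indexing the SVM path by its total dual weight instead of its cost. At a fixed weight, one can push every observation that is not on the margin away from it, and compensate exactly by moving the two classes apart. This motion preserves the dual solution, the normal direction and the velocity of that direction. It reduces the problem to bounding the total angle through which the normal turns, and convexity shows that this angle is logarithmic.

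We use the $\nu$-SVM parametrization [14, 3] and its interpretation through reduced convex hulls [2]. Charging steps to a length or an angle is familiar from the simplex method [1, 8], and level-crossing counts of Kac–Rice type were used for the lasso in [15].

Section 2 treats the SVM. Section 3 determines the worst-case order of the expected length of the PQR path under response noise. Section 4 concludes, and the proofs are in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|U\|_{L^k}=(\mathbb E|U|^k)^{1/k}$, $x_\pm=\max(\pm x,0)$, and $c$ denotes a positive absolute constant that may change between occurrences.

## 2. The cost path of the linear support vector machine

### 2.1. The path and its parametrization

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$. Fix labels $y_i\in\{-1,1\}$, and let $m\ge1$ be the size of the smaller class. For $C>0$, the SVM minimizes

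$$
\frac12\|w\|^2+C\sum_{i=1}^n\{1-y_i(b+w^\top x_i)\}_+ \tag{2.1}
$$

over $(b,w)$. The normal $w(C)$ is unique and piecewise linear. Let $J_S$ be its number of breakpoints on $(0,\infty)$.

Let $Z$ have rows $z_i^\top=y_ix_i^\top$. For $0\le t\le m$, put

$$
\mathcal D_t=\Big\{a\in[0,1]^n:\ \sum_{y_i=1}a_i=\sum_{y_i=-1}a_i=t\Big\}.
$$

Let $g(t)$ be the point of least norm in $Z^\top\mathcal D_t$, and let $\kappa(t)=\|g(t)\|$. The function $\kappa$ is convex and $\kappa(0)=0$. Denote its largest zero by $t_0$, and put $u(t)=g(t)/\kappa(t)$ for $t>t_0$. The dual of (2.1) gives

$$
w(C)=C\,g\{t(C)\},\qquad t(C)=\operatorname*{argmax}_{0\le t\le m}\Big\{2t-\frac C2\kappa(t)^2\Big\}. \tag{2.2}
$$

If $t_0=m$, then $w\equiv0$. Otherwise $\kappa^2$ is strictly convex on $[t_0,m]$ and has derivative zero at $t_0$. Hence $t(C)$ is unique, lies in $(t_0,m]$, and is nonincreasing in $C$.

While $t(C)$ is constant, $w(C)$ is linear. Suppose instead that $t(C)$ lies in an open interval on which $g$ is affine, and write $g(t)=g_0+(t-t_1)d$ with $g_0\perp d$. Stationarity in (2.2) gives

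$$
w(C)=Cg_0+2d/\|d\|^2. \tag{2.3}
$$

Thus, if $N$ points cut $(t_0,m)$ into intervals on which $g$ is affine, then

$$
J_S\le 2N+1. \tag{2.4}
$$

### 2.2. Predictors with a smooth density

Our first bound allows dependent rows. Let $D=\max_{i,j}\|x_i-x_j\|$.

**(C1)** The matrix $X$ has a continuously differentiable density $q$ on $\mathbb R^{n\times p}$. With $\Xi=\nabla\log q(X)\in\mathbb R^{n\times p}$, the quantities $B=\big\|\|\Xi\|\big\|_{L^5}$ and $\Delta=\|D\|_{L^5}$ are finite.

**Theorem 1.** *Under (C1), for any fixed labels,*

$$
\mathbb EJ_S\le 9n+90\sqrt n\,B\Delta\log(n+B\Delta).
$$

For the PSVM with known covariance matrix $\Sigma$, the objective is (2.1) with $x_i=\Sigma^{-1/2}(\mathbf X_i-\mathbb E\mathbf X)$, labels obtained by dichotomizing $Y_i$, and $C=\lambda/(2n)$.

**Corollary 1.** *Let $(x_i,Y_i)$ be i.i.d., and let the conditional density $q(x\mid Y)$ be continuously differentiable in $x\in\mathbb R^p$. Suppose that, in every unit direction, the projections of $x_1$ and $\nabla_x\log q(x_1\mid Y_1)$ have sub-Gaussian norm at most $A$. Then, for any fixed cutoff, the cost path of the PSVM with known covariance satisfies*

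$$
\mathbb EJ_S\le c_A\sqrt{n(n+p)(p+\log n)}\,\log(n+p),
$$

*where $c_A$ depends only on $A$.*

The corollary covers heteroscedastic models $Y=\phi_1(x)+\phi_2(x)\epsilon$ with standard normal $x$ and independent Student errors, provided that $\phi_1$ and $\phi_2$ have bounded continuous gradients and $\phi_2$ is bounded away from zero. In these models the score is $-x$ plus a bounded vector.

### 2.3. A dimension-free bound for Gaussian noise

**Theorem 2.** *Let the labels be arbitrary and let $\mu_1,\dots,\mu_n$ be arbitrary points of a ball of radius $r$ in $\mathbb R^p$. Suppose that $x_i\sim N(\mu_i,\sigma^2I_p)$ independently, with $\sigma>0$. Then, for all $n\ge2$ and $p\ge1$,*

$$
\mathbb EJ_S\le c\,n\Big(1+\frac r\sigma\Big)\log\Big(n+\frac r\sigma\Big).
$$

This is the usual model of smoothed analysis. Conditionally on the responses, it is also the isotropic inverse regression model of Cook [4]. When $w\not\equiv0$, the proof bounds the number of changes in the set of support vectors as well.

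The factor $n$ cannot be improved. Take $p=1$, balanced classes and $x_i\sim N(y_i,1)$. Let $S(t)$ be the sum, over both classes, of the $t$ smallest $z_i$ in the class, interpolated linearly. The lower half of $N(1,1)$ has positive mean. So, with probability tending to one, $g(t)=S(t)>0$ for all $t\ge m/2$. Every integer in $(m/2,m)$ is a kink of $S$. By (2.2) and (2.3), $w$ then alternates between constant and strictly increasing pieces, and $J_S\ge n/2-O(1)$.

## 3. The quantile path of principal quantile regression

### 3.1. Linear and kernel PQR

In this section the design is fixed. Write $\rho_\tau(v)=v\{\tau-I(v<0)\}$. Both versions of PQR in [20] minimize

$$
\|\psi\|^2+\lambda\sum_{i=1}^n\rho_\tau(Y_i-\alpha-\psi_i),\qquad \alpha\in\mathbb R,\ \psi\in\mathcal M. \tag{3.1}
$$

Here $\mathcal M\subset\mathbb R^n$ is spanned by the centered predictors or the centered kernel features, and the sample covariance has divisor $n$. Let $p=\dim\mathcal M\ge1$, let $\Pi$ be the orthogonal projection onto $\mathcal M$, and put $K=\lambda\Pi/2$. With $\hat y=\alpha\mathbf 1+\psi$, the optimality conditions are $\mathbf 1^\top a=n\tau$ and

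$$
\psi=-Ka,\qquad a\in[0,1]^n,\qquad a_i=1\ \text{ if }\hat y_i>Y_i,\qquad a_i=0\ \text{ if }\hat y_i<Y_i. \tag{3.2}
$$

Ordinary kernel quantile regression [18] has the same form, with $K$ a multiple of the centered Gram matrix.

For fixed $\alpha$, conditions (3.2) say that $a$ minimizes $a^\top Ka/2+(Y-\alpha\mathbf 1)^\top a$ over the cube. Letting $\alpha$ run through $\mathbb R$ therefore traces all quantile levels. An *event* occurs when an observation enters or leaves the set of zero residuals. Formally, the number of events is

$$
J_Q=\sum_{i=1}^n\Big[\#\partial\{\alpha:\hat y_i(\alpha)<Y_i\}+\#\partial\{\alpha:\hat y_i(\alpha)>Y_i\}\Big],
$$

where $\partial$ denotes the boundary. The map $\tau\mapsto\psi$ has at most $2J_Q+1$ linear pieces, as shown in the Appendix.

### 3.2. Expected number of events

**(C2)** The $Y_i$ are independent. Their densities $f_i$ and distribution functions $F_i$ satisfy $f_i\le H\min(F_i,1-F_i)+\delta$ for constants $H,\delta\ge0$.

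**Theorem 3.** *Under (C2), for every fixed positive semidefinite $K$,*

$$
2n\le\mathbb EJ_Q\le 2n+\frac n2H\|K\|+n\delta\operatorname{tr}K.
$$

*In particular, linear and kernel PQR satisfy $\mathbb EJ_Q\le 2n+n\lambda(H+2\delta p)/4$.*

The locations of the responses are unrestricted and their scales may differ. For logistic or Laplace errors with scales at least $\sigma$, one can take $H=1/\sigma$ and $\delta=0$. For normal errors with standard deviations at least $\sigma$, one can take $H=(1+\sqrt{2\log p})/\sigma$ and $\delta=1/(2p\sigma)$.

**Theorem 4.** *Whenever $n\ge2$ and $0<\lambda\le n\sigma$, there are a design and response locations for which linear PQR, with independent Laplace errors of scale $\sigma$, has $\mathbb EJ_Q\ge c\,n(1+\lambda/\sigma)$.*

## 4. Conclusion

At a fixed ratio $r/\sigma$, Gaussian predictor noise reduces the length of the SVM path from exponential in the worst case to $O(n\log n)$ in expectation, in every dimension. For PQR with Laplace errors, the largest expected number of events has exact order $n(1+\lambda/\sigma)$ when $\lambda\le n\sigma$.

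We do not know whether the logarithm or the linear dependence on $r/\sigma$ in Theorem 2 is necessary. The SVM results concern linear classifiers with a nonrandom penalty matrix. They do not cover kernel SVMs or standardization by the covariance of the same sample. Theorem 3 allows both for PQR, but requires continuous responses.

## Appendix

### Preliminaries for Theorems 1 and 2

Assume (C1), which holds in Theorem 2 as well. Changing the signs of rows preserves $\|\Xi\|$, so from now on $q$ and $\Xi$ denote the density and score of $Z$. A dot denotes differentiation in $t$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$.

A point $a\in\mathcal D_t$ with $Z^\top a\ne0$ minimizes $\|Z^\top a\|$ if and only if there are thresholds $\theta_+,\theta_-$ such that, with $u=Z^\top a/\|Z^\top a\|$, the *slacks* $s_i=\theta_{y_i}-z_i^\top u$ satisfy

$$
a_i=1\ \text{ if }s_i>0,\qquad a_i=0\ \text{ if }s_i<0. \tag{A.1}
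$$

For a set $E$ of indices, let $W(E)$ consist of the vectors supported on $E$ whose entries sum to zero within each class. Almost surely, $Z^\top$ has rank $\min\{\dim W(E),p\}$ on every $W(E)$.

If $E$ is the set of zero slacks, then $u\perp Z^\top W(E)$. Hence $\dim W(E)<p$ and $Z^\top$ is injective on $W(E)$. Two minimizers have the same image, and by complementary slackness they differ by an element of $W(E)$. So the minimizer $a(t)$ is unique for $t>t_0$. By compactness, it is continuous on $(t_0,m)$.

A *pattern* is a partition $P=(L,E,R)$ of the indices in which $E$ meets both classes and $|E|\le p+1$. Subscripts $\pm$ denote intersections with the classes. Define

$$
\bar a(t)=\mathbf 1_L+\omega_+\mathbf 1_{E_+}+\omega_-\mathbf 1_{E_-},\qquad
\omega_\pm=\frac{t-|L_\pm|}{|E_\pm|},\qquad
v=\frac{d\bar a}{dt}=\frac{\mathbf 1_{E_+}}{|E_+|}+\frac{\mathbf 1_{E_-}}{|E_-|}.
$$

Write $W=W(E)$, $V=W+\operatorname{span}\{\bar a(t)\}$ and $\mathcal F=(Z^\top W)^\perp$. Let $a^P(t)$ minimize $\|Z^\top a\|$ over $\bar a(t)+W$. Its image is

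$$
g^P(t)=\Pi_{\mathcal F}Z^\top\bar a(t).
$$

When a pattern is fixed, $\kappa$ and $u$ denote the norm and direction of $g^P$. For $i\notin E$ we put $s_i=(z_j-z_i)^\top u$, where $j$ is any member of $E$ in the class of $i$. The functions $g^P$ and $\kappa s_i$ are affine in $t$, and

$$
\dot g^P=\Pi_{\mathcal F}Z^\top v,\qquad
\dot u=(I-uu^\top)\dot g^P/\kappa,\qquad
\dot s_i=(z_j-z_i)^\top\dot u. \tag{A.2}
$$

For fixed $t$, the objects $\mathcal F$, $a^P$, $g^P$ and $u$ depend on $Z$ only through $\Pi_VZ$.

Call $P$ *active* at $t$, and denote this event by $\mathcal A_{P,t}$, if

$$
g^P\ne0,\qquad 0<a_i^P<1\ \text{ on }E,\qquad s_i>0\ \text{ on }L,\qquad s_i<0\ \text{ on }R.
$$

By (A.1), activity implies $t>t_0$ and $a^P(t)=a(t)$. So at most one pattern is active at any $t$.

Call a noninteger $t$ a *backward point* if some pattern satisfies all these conditions except that one slack has $s_i=0$ and $\dot s_i<0$. Define *forward points* in the same way with $\dot s_i>0$. Let $N_-$ and $N_+$ be their numbers.

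**Lemma 1.** *Almost surely, all but finitely many $t\in(t_0,m)$ have an active pattern, and $J_S\le9n+4N_-$.*

*Proof.* We first establish general position. Fix $P$, and work on the open set of $(Z,t)$ where $t>0$, $Z^\top$ is injective on $W$, and $g^P\neq0$. For $i\notin E$, the vector $\zeta_i=-\mathbf 1_{\{i\}}+\{\bar a_i/(2t)\}\mathbf 1$ is orthogonal to $V$. Moving $Z$ in the direction $\zeta_iu^\top$ raises $s_i$ at unit rate and leaves the other slacks unchanged. Thus the slacks have linearly independent differentials in $Z$.

This has two consequences. First, almost surely no slack vanishes at a rational $t$. Since $\kappa s_i$ is affine, $s_i$ has at most one zero, and that zero is simple. Second, for $i\ne j$, the set $\{(Z,t):s_i=s_j=0\}$ is a manifold of dimension $np-1$. Its projection on the $Z$ coordinates is null, so almost surely no two slacks vanish together.

Now let $t\in(t_0,m)$ be a noninteger. Each class contains a fractional coordinate of $a(t)$. The sets where $a_i(t)$ is one, fractional and zero therefore form a pattern $P$, with $a^P(t)=a(t)$. If none of its slacks vanishes, $P$ is active near $t$.

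Otherwise exactly one slack $s_i$ vanishes, and $t$ is a forward or backward point. The pattern is active on one side of $t$. On the other side, continuity keeps every index except $i$ in its set, and $a_i$ must become fractional. Hence

$$
\Phi(t)=\sum_{i=1}^n\big[I\{a_i(t)>0\}+I\{a_i(t)=1\}\big]\in[0,2n]
$$

increases by one across a forward point and decreases by one across a backward point.

Next let $t\in(t_0,m)$ be an integer. If a class has no fractional coordinate, let $j$ maximize $z_j^\top u$ among its indices with $a_j=1$, and let $j'$ minimize it among those with $a_{j'}=0$. Either value is a valid threshold in (A.1), so either index can represent the class in $E$. By general position, no other index of the class ties with $j$ or $j'$.

At nearby values of $t$, we have $a_j>0$ and $a_{j'}<1$, so the threshold lies between $z_j^\top u$ and $z_{j'}^\top u$. Only $j$ and $j'$ can then change sets. In a class with a fractional coordinate, general position and continuity prevent any change. Thus $\Phi$ changes by at most four across an integer.

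It follows that $N_+-N_-\le2n+4(m-1)$. Apply (2.4) with $N\le m-1+N_++N_-$ and $m\le n/2$. ■

For a pattern with $L\cup R\ne\emptyset$, let $\gamma$ be the minimum of the numbers $s_i$, $i\in L$, and $-s_i$, $i\in R$. Let $i^*$ be the first index attaining it.

On the active side of a backward point, $s_{i^*}$ decreases through an interval of length $\varepsilon$ while $0<\gamma<\varepsilon$, for every small enough $\varepsilon$. There are finitely many backward points, so Fatou's lemma gives

$$
\mathbb EN_-\le\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int_0^m\sum_P
\mathbb E\big[(\dot s_{i^*})_-;\ \mathcal A_{P,t},\ \gamma<\varepsilon\big]\,dt. \tag{A.3}
$$

The next lemma contains the motion described in Section 1.2.

**Lemma 2.** *Fix $P$ and $t$ with $L\cup R\neq\emptyset$ and $\mathcal A_{P,t}\ne\emptyset$, and put*

$$
\zeta=\mathbf 1_R-\mathbf 1_L+\frac{|L|}{2t}\mathbf 1.
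$$

*Then $\zeta\perp V$ and $\|\zeta\|\le2\sqrt n$. If $U$ is either $\|\dot u\|$ or $(\dot s_{i^*})_-$, then for every $\varepsilon>0$,*

$$
\mathbb E[U;\ \mathcal A_{P,t},\ \gamma<\varepsilon]\le
\varepsilon\,\mathbb E\big[U\,|\zeta^\top\Xi u|;\ \mathcal A_{P,t}\big].
$$

*Proof.* The vector $\zeta$ is constant on $E$, and $\zeta^\top\bar a=-|L|+|L|=0$. Thus $\zeta\perp V$. The norm bound follows from $|L|\le2t$.

Fix $\Pi_VZ$, and hence $u$, and consider a line $Z+h\zeta u^\top$, $h\in\mathbb R$. Along it, $\mathcal F$, $a^P$ and $g^P$ are constant. The vector $\dot g^P$ and the rows $z_i$ change only by multiples of $u$. By (A.2), $\dot u$ and every $\dot s_i$ are constant.

The slacks increase by $h$ on $L$ and decrease by $h$ on $R$. So $i^*$ and $U$ are constant, and $\gamma$ increases by $h$. The active part of the line is either empty or the half-line $\gamma>0$.

Parametrize the line by $\gamma$. On almost every line $q$ is integrable, so $q(\gamma)\le\int_0^\infty|\partial_\gamma q|\,d\gamma$ for $\gamma\ge0$. Therefore

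$$
\int_0^\varepsilon q\,d\gamma\le\varepsilon\int_0^\infty|\zeta^\top\Xi u|\,q\,d\gamma.
$$

Multiply by $U$. Integrate over the parallel lines that have an active part, and then over $\Pi_VZ$. ■

Let $\Theta=\int_{t_0}^m\|\dot u(t)\|\,dt$ be the total angle through which the normal turns.

**Lemma 3.** *(i) If $\kappa(1)>0$, then $\Theta\le\log\{nD/\kappa(1)\}$.*

*(ii) For every random variable $U\ge0$,*

$$
\mathbb E(U\Theta)\le11\,\|U\|_{L^{5/2}}\log(n+B\Delta).
$$

*Proof.* For $t\le1$ we have $\mathcal D_t=t\mathcal D_1$, so this range contributes nothing to $\Theta$. On an interval with an active pattern, $g$ is affine, and differentiation gives

$$
\ddot\kappa=\kappa\|\dot u\|^2. \tag{A.4}
$$

Also $\dot\kappa=v^\top Zu=(x_j-x_{j'})^\top u\le D$, for $j\in E_+$ and $j'\in E_-$. By convexity, $\dot\kappa$ is nondecreasing and $\dot\kappa\ge\kappa/t$.

For $\eta>0$, split $\Theta=\Theta_1+\Theta_2$ according to whether $\kappa\ge\eta$ or $\kappa<\eta$. On the first range, $\eta\le\kappa\le nD$ and $\eta/n\le\dot\kappa\le D$. By (A.4) and the arithmetic-geometric mean inequality,

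$$
\Theta_1\le\frac12\int_{\{\kappa\ge\eta\}}\Big(\frac{\ddot\kappa}{\dot\kappa}+\frac{\dot\kappa}{\kappa}\Big)dt\le\log_+(nD/\eta). \tag{A.5}
$$

Taking $\eta=\kappa(1)$ proves (i). On the second range, the Cauchy–Schwarz inequality and $\int\ddot\kappa\,dt\le D$ give

$$
\Theta_2^2\le D\,\eta^{1/2}\int_{\max(1,t_0)}^m\kappa^{-3/2}I(\dot u\ne0)\,dt. \tag{A.6}
$$

To bound the expectation of this integral, fix $P$ and $t\ge1$. Make the linear change of variables

$$
Z=Z_0+\frac1{2t}\mathbf 1\xi^\top,\qquad \xi=Z^\top\bar a,\qquad Z_0^\top\bar a=0.
$$

The space $\mathcal F$ depends only on $Z_0$, and $\Pi_{\mathcal F}\xi=\kappa u$. Activity depends on $Z_0$, $\Pi_{\mathcal F^\perp}\xi$ and $u$, but not on $\kappa>0$.

Let $k=\dim\mathcal F$. If $k=1$, then $\dot u=0$. For $k\ge2$, use polar coordinates in $\mathcal F$, with radial measure $\kappa^{k-1}d\kappa$. On almost every ray, $\int_0^\infty\kappa^{k-1}q\,d\kappa$ is finite, and hence so is $I_0=\int_0^\infty\kappa^{k-5/2}q\,d\kappa$. As in the proof of Hardy's inequality, integration by parts and Hölder's inequality yield

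$$
\Big(k-\frac32\Big)I_0\le\int_0^\infty\kappa^{k-3/2}|\partial_\kappa q|\,d\kappa
\le I_0^{1/3}\Big(\int_0^\infty\kappa^{k-1}q\,|\partial_\kappa\log q|^{3/2}d\kappa\Big)^{2/3}.
$$

Here $k-3/2\ge1/2$ and $|\partial_\kappa\log q|=|\mathbf 1^\top\Xi u|/(2t)\le\sqrt n\|\Xi\|/2$. Thus

$$
I_0\le\int_0^\infty\kappa^{k-1}q\,(\sqrt n\|\Xi\|)^{3/2}\,d\kappa .
$$

Integrating over the active rays and summing over the disjoint events $\mathcal A_{P,t}$, we obtain

$$
\sum_P\mathbb E\big[\kappa^{-3/2};\ \mathcal A_{P,t},\ \dot u\ne0\big]\le(\sqrt nB)^{3/2}.
$$

Choose $\eta=n^{-7/2}B^{-3}\Delta^{-2}$. Then (A.6) gives $\mathbb E(\Theta_2^2/D)\le1/\Delta$, so

$$
\mathbb E(U\Theta_2)\le\{\mathbb E(U^2D)/\Delta\}^{1/2}\le\|U\|_{L^{5/2}}.
$$

By (A.5), $\Theta_1\le\log_+(n^{9/2}B^3\Delta^3)+D/\Delta$. Another application of Hölder's inequality gives

$$
\mathbb E(U\Theta)\le\|U\|_{L^{5/2}}\{2+\log_+(n^{9/2}B^3\Delta^3)\}.
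$$

Since $n\ge2$, this implies (ii). ■

### Proof of Theorem 1

By (A.2), $|\dot s_i|\le D\|\dot u\|$. Apply Lemma 2 with $U=(\dot s_{i^*})_-$ in (A.3) to get

$$
\mathbb EN_-\le2\sqrt n\,\mathbb E(\|\Xi\|D\,\Theta).
$$

Since $\big\|\|\Xi\|D\big\|_{L^{5/2}}\le B\Delta$, Lemmas 1 and 3 finish the proof. ■

### Proof of Corollary 1

If one class is empty, then $J_S=0$. Otherwise apply Theorem 1 conditionally on the responses, so that $B$ and $\Delta$ are random.

For an $n\times p$ matrix with i.i.d. rows of sub-Gaussian norm at most $A$, the standard net argument [19] bounds the $L^5$ norm of the operator norm by $cA(\sqrt n+\sqrt p)$. It bounds the $L^5$ norm of the largest row length by $cA(\sqrt p+\sqrt{\log n})$. Hence

$$
\|B\Delta\|_{L^2}\le cA^2\sqrt{(n+p)(p+\log n)}.
$$

Now use the Cauchy–Schwarz inequality, and Jensen's inequality for the concave function $x\mapsto\log^2(e+x)$. ■

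### Proof of Theorem 2

Translating all predictors does not change $w$, so assume $\|\mu_i\|\le r$. Write $Z=M+\sigma G$, where $M$ has rows $y_i\mu_i^\top$ and $G$ is a standard Gaussian matrix. Then $\Xi=-G/\sigma$.

*Step 1: the backward velocity of a slack.* Fix $P$ and $t$ with $\mathcal A_{P,t}\ne\emptyset$, so that $0<\omega_\pm<1$. Put $V_1=V+\operatorname{span}(v)$, and let $\mathcal G$ be the $\sigma$-field generated by $\Pi_{V_1}Z$ and $Zu$. The event $\mathcal A_{P,t}$ and the variables $\gamma$, $i^*$ and $\dot u$ are $\mathcal G$-measurable. We claim that, on $\mathcal A_{P,t}$,

$$
\mathbb E\{(\dot s_i)_-\mid\mathcal G\}\le(8r+\sigma)\|\dot u\|,\qquad i\notin E. \tag{A.7}
$$

If $L=\emptyset$, then $g^P$ is proportional to $t$ and $\dot u=0$. So assume $L\neq\emptyset$ and $\dot u\ne0$, and put $e=\dot u/\|\dot u\|\in\mathcal F\cap u^\perp$. By symmetry, take $y_i=1$. With $k=\mathbf 1_{E_+}/|E_+|-\mathbf 1_{\{i\}}$ and $k_\perp=k-\Pi_{V_1}k$, we have

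$$
\frac{\dot s_i}{\|\dot u\|}=k^\top Ze=(\Pi_{V_1}k)^\top Ze+k_\perp^\top Me+\sigma k_\perp^\top Ge. \tag{A.8}
$$

The first term can be large in high dimension, but it is never negative. Indeed, $k$, $\bar a$ and $v$ are orthogonal to $W$, so $\Pi_{V_1}k=\beta_0\bar a+\beta_1v$ for some scalars $\beta_0,\beta_1$. By (A.2),

$$
\bar a^\top Ze=\kappa u^\top e=0,\qquad v^\top Ze=\kappa\|\dot u\|\ge0.
$$

By Cramer's rule, $\beta_1$ has the sign of

$$
\begin{aligned}
\|\bar a\|^2k^\top v-(\bar a^\top v)(k^\top\bar a)
&=\frac{|L|+|E_+|\omega_+^2+|E_-|\omega_-^2}{|E_+|}-(\omega_++\omega_-)\{\omega_+-I(i\in L)\}\\
&\ge\frac{|L|+\omega_-(|L_+|-|L_-|)}{|E_+|}\ \ge\ 0.
\end{aligned}
$$

For the second term of (A.8), the component of $\bar a$ orthogonal to $v$ is

$$
\tilde a=\mathbf 1_L+\frac{|L_-|-|L_+|}{|E|}(\mathbf 1_{E_+}-\mathbf 1_{E_-}).
$$

Its entries have absolute value at most one, because $|L_-|-|L_+|=|E_+|\omega_+-|E_-|\omega_-$. Thus $|k^\top\tilde a|\le2$. Moreover, $\|\tilde a\|_1\le2|L|$ and $\|\tilde a\|^2\ge|L|$, so the projection of $k$ on $\tilde a$ has $\ell_1$ norm at most four.

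The projection of $k$ on $v$ has $\ell_1$ norm at most two, since $0\le k^\top v\le\|v\|^2$ and $\|v\|_1=2$. As $\|k\|_1=2$, we get $\|k_\perp\|_1\le8$ and $|k_\perp^\top Me|\le8r$.

For the third term, $u$ and $e$ are orthogonal unit vectors determined by $\Pi_{V_1}Z$. Given $\mathcal G$, the variable $k_\perp^\top Ge$ is therefore centered normal with variance $\|k_\perp\|^2\le2$. Its negative part has mean less than one. This proves (A.7).

Insert (A.7) into (A.3), and then apply Lemma 2 with $U=\|\dot u\|$. If $\Gamma$ is a random variable such that $|\zeta^\top Gu|\le\Gamma\|\zeta\|$ for every active pattern and every $t$, we obtain

$$
\mathbb EN_-\le2\sqrt n\,(1+8r/\sigma)\,\mathbb E(\Gamma\Theta). \tag{A.9}
$$

By Lemma 1, it remains to find such a $\Gamma$ with

$$
\mathbb E(\Gamma\Theta)\le c\sqrt n\log(n+r/\sigma). \tag{A.10}
$$

We use the following bounds [5, Theorem II.13]. For an $n\times l$ standard Gaussian matrix and $x>0$, the largest singular value exceeds $\sqrt l+\sqrt n+x$ with probability at most $e^{-x^2/2}$. If $l\ge n$, the smallest is below $\sqrt l-\sqrt n-x$ with at most the same probability. Note also that $D\le2r+2\sigma\|G\|$.

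*Step 2: the case $p\le4n$.* Take $\Gamma=\|G\|$. Then $\|\Gamma\|_{L^5}\le c\sqrt n$ and $B\Delta\le cn(1+r/\sigma)$. Lemma 3(ii) gives (A.10).

*Step 3: the case $p>4n$.* Rotate the coordinates so that $M$ is supported on its first $n$ columns. Split $G=(G_1,G_2)$ and $u=(u_1^\top,u_2^\top)^\top$ accordingly, with $G_2$ having $l=p-n$ columns. Let $T=(G_2G_2^\top)^{1/2}$ have extreme eigenvalues $\varsigma_{\min}$ and $\varsigma_{\max}$.

For an active pattern, $u_2=\sigma G_2^\top a/\kappa$, so $\|\sigma Ta/\kappa\|=\|u_2\|\le1$. Since $a\in V$, we have $\zeta^\top a=0$, and hence

$$
|\zeta^\top G_2u_2|
=\big|\zeta^\top(T-\varsigma_{\min}^2T^{-1})\,\sigma Ta/\kappa\big|
\le2(\varsigma_{\max}-\varsigma_{\min})\|\zeta\|.
$$

We may therefore take $\Gamma=\|G_1\|+2(\varsigma_{\max}-\varsigma_{\min})$, which satisfies $\|\Gamma\|_{L^2}\le c\sqrt n$.

Every $a\in\mathcal D_1$ has norm at least $2/\sqrt n$, so $\kappa(1)\ge\sigma\varsigma_{\min}/\sqrt n$. The formula for the mean of an inverse Wishart matrix gives

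$$
\mathbb E\varsigma_{\min}^{-2}\le\mathbb E\operatorname{tr}T^{-2}=\frac{n}{l-n-1}\le \frac{cn}{p}.
$$

Together with $\|D\|_{L^2}\le c(r+\sigma\sqrt p)$, this yields $\mathbb E\{nD/\kappa(1)\}\le cn^2(1+r/\sigma)$. Lemma 3(i) and the concavity of $\log^2(e+x)$ give $\|\Theta\|_{L^2}\le c\log(n+r/\sigma)$. The Cauchy–Schwarz inequality proves (A.10). ■

### Proof of Theorem 3

Take solutions $a^{(1)},a^{(2)}$ of (3.2) at $\alpha_1\le\alpha_2$, and put $d=a^{(2)}-a^{(1)}$. For each $i$ we have $d_i\{\hat y_i(\alpha_2)-\hat y_i(\alpha_1)\}\ge0$. Summing over $i$ gives

$$
d^\top Kd\le(\alpha_2-\alpha_1)\mathbf 1^\top d. \tag{A.11}
$$

Thus $\psi(\alpha)$ is unique and continuous.

The solutions $(\alpha,a)$ with a given vector of residual signs form a convex set, so $\psi$ is piecewise linear in $\alpha$. For (3.1), $\psi$ is also unique at each $\tau$, and the same convexity makes it affine on the $\tau$-interval of each sign vector. At most $2J_Q+1$ sign vectors occur, which proves the claim in Section 3.1.

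Use $\|Kd\|^2\le\|K\|d^\top Kd$ and $(Kd)_i^2\le K_{ii}d^\top Kd$ in (A.11). Dividing by $\alpha_2-\alpha_1$ and summing over the linear pieces gives

$$
\int\|\psi'(\alpha)\|^2d\alpha\le n\|K\|,\qquad
\int\psi_i'(\alpha)^2d\alpha\le nK_{ii}. \tag{A.12}
$$

These conclusions also hold when one coordinate of $a$ is frozen at zero or one.

Let $\psi^0$ be the path with $a_i$ frozen at zero, and put $h(\alpha)=\alpha+\psi_i^0(\alpha)$. This path does not depend on $Y_i$. By (3.2) and uniqueness, the open sets $\{\hat y_i<Y_i\}$ and $\{h<Y_i\}$ coincide, and $\psi=\psi^0$ on them.

Almost surely, $Y_i$ is not a value taken by $h$ at a kink. Since $h$ runs from $-\infty$ to $\infty$, the set has $1+2N_i$ boundary points, where $N_i$ counts the downcrossings of $Y_i$ by $h$. Condition on the other responses, and use (C2) and the inequality $(1+x)_-\le x^2/4$:

$$
\begin{aligned}
\mathbb EN_i=\mathbb E\int f_i(h)(h')_-\,d\alpha
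&\le\frac14\,\mathbb E\int\big[H\{1-F_i(h)\}+\delta\big]\{(\psi_i^0)'\}^2d\alpha\\
&\le\frac H4\,\mathbb E\int I(\hat y_i<Y_i)(\psi_i')^2d\alpha+\frac\delta4nK_{ii}.
\end{aligned}
$$

Freezing $a_i$ at one treats the set $\{\hat y_i>Y_i\}$ in the same way, with $F_i$ in place of $1-F_i$. Add the two bounds, sum over $i$, and apply (A.12). The lower bound holds because each of the $2n$ sets has a boundary point. ■

### Proof of Theorem 4

By scaling, let $\sigma=1$. Put $k=\lfloor\lambda/1080\rfloor$. If $k=0$, the bound $J_Q\ge2n$ suffices. Otherwise set

$$
\Lambda=\lambda/9,\qquad h=\Lambda/(4k)\ge30,\qquad n_0=k\lfloor n/(8k)\rfloor\ge n/16.
$$

*The design.* Take disjoint sets $I_1,I_2$ of $n_0$ observations each. On their union, define $b=\mathbf 1_{I_1}+\frac12\mathbf 1_{I_2}$ and

$$
K_0=\frac\Lambda{n_0}bb^\top+\Lambda\operatorname{diag}(\mathbf 1_{I_1}).
$$

Then $Q=4K_0/\lambda$ has eigenvalues in $[0,1]$. The matrices

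$$
Q_1=\begin{pmatrix}Q&(Q-Q^2)^{1/2}\\(Q-Q^2)^{1/2}&I-Q\end{pmatrix},\qquad
\Pi=\frac12\begin{pmatrix}Q_1&-Q_1\\-Q_1&Q_1\end{pmatrix}
$$

are orthogonal projections, and $\Pi\mathbf 1=0$. Pad $\Pi$ with zeros to size $n$, and take a basis of its range as the design. The leading block of $K=\lambda\Pi/2$ is $K_0$.

Give the responses in $I_1$ location $h/2$. Split $I_2$ into $k$ equal groups with locations $h,2h,\dots,kh$. Give all other responses a location so large that, with probability at least $0.99$, their coordinates of $a$ vanish for $0\le\alpha\le2\Lambda$. This is possible because $\|\psi\|\le\|K\|\sqrt n$.

*The path.* On that event, put $S=\Lambda b^\top a/n_0$, $x=\alpha-S$ and $\xi=\alpha-S/2$. The fitted values are $x-\Lambda a_i$ on $I_1$ and $\xi$ on $I_2$. If $\xi$ is not a response value, (3.2) gives $\Lambda a_i=\min\{(x-Y_i)_+,\Lambda\}$ on $I_1$ and $a_j=I(Y_j<\xi)$ on $I_2$. The remaining condition, $\xi=x+S/2$, becomes

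$$
T(x)=\xi-hN(\xi),
$$

where

$$
T(x)=x+\frac1{2n_0}\sum_{i\in I_1}\min\{(x-Y_i)_+,\Lambda\},\qquad
N(\xi)=\frac k{n_0}\sum_{j\in I_2}I(Y_j<\xi).
$$

Each such $\xi\in[0,\Lambda]$ determines a unique $x$, and hence a point of the path. When $\xi$ increases, so does $\alpha=\xi+S/2$. Indeed, if $x$ decreases then $S=2(\xi-x)$ increases, and otherwise no coordinate of $a$ decreases. For $i\in I_1$, we have $\hat y_i<Y_i$ exactly when $x<Y_i$.

*The oscillation.* Fix $\ell\in\{1,\dots,k\}$ and $i\in I_1$, and put $\xi_\pm=(\ell\pm1/4)h$. Summing Laplace tails shows that $|N(\xi_-)-(\ell-1)|$ and $|N(\xi_+)-\ell|$ have means at most $2e^{-h/4}$. By Markov's inequality, both are at most $1/8$ except with probability $32e^{-h/4}<0.02$.

The average absolute error on $I_1$ is at most four except with probability $1/4$. Also, $|Y_i-h/2|<1$ with probability $1-e^{-1}$. These events and the event of probability $0.99$ above hold together with probability at least $1/3$.

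On their intersection, at $\xi_-$ we have

$$
T(x)\ge5h/8>h/2+3.5\ge T(h/2+1),
$$

so $x>Y_i$. At $\xi_+$ we have $x\le T(x)\le3h/8<Y_i$. Observation $i$ therefore has an event between the corresponding values of $\alpha$. These intervals are disjoint for different $\ell$, so

$$
\mathbb EJ_Q\ge kn_0/3\ge kn/48\ge c\,n(1+\lambda). \qquad ■
$$
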